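\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\L}{\mathrm{L}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\indicator}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\textbf{A Short Proof of the TWFE Decomposition under Conditional Parallel Trends}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caetano and Callaway (2024) show that, under conditional parallel trends, the treatment coefficient in a two-way fixed effects (TWFE) regression is a weighted average of conditional treatment effects plus three bias terms. We derive their theorem directly from the least squares normal equations. Subtracting the untreated group's fitted values from the outcome leaves the coefficient unchanged and removes that group from the moment condition that determines it. One application of iterated expectations then gives the result. No auxiliary lemmas are needed, and the same argument proves their decomposition under staggered treatment adoption.
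\end{abstract}

\noindent\textbf{JEL Codes:} C21, C23

\medskip
\noindent\textbf{Keywords:} Difference-in-Differences, Two-way Fixed Effects Regression, Hidden Linearity Bias, Normal Equations, Imputation

\section{Introduction}

In this paper, we give a short proof of the main theorem of Caetano and Callaway (2024), hereafter CC. The theorem concerns difference-in-differences designs that are implemented with the regression
\begin{equation}\label{eqn:twfe}
Y_{it}=\theta_t+\eta_i+\alpha D_{it}+X_{it}'\beta+e_{it},
\end{equation}
which has period effects $\theta_t$, unit effects $\eta_i$, a binary treatment $D_{it}$, and time-varying covariates $X_{it}$. With two periods, CC express $\alpha$ as a weighted average, over treated units, of conditional treatment effects and three bias terms. Two of these terms make up what they call \emph{hidden linearity bias}. They appear because differencing discards time-invariant covariates and the levels of time-varying ones.

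CC reach this result through the Frisch--Waugh--Lovell formula, two lemmas, and two intermediate decompositions. Their argument replaces the outcome by a separate linear projection in each treatment group, rearranges the projections, and then converts the treated group's projection back into a conditional expectation.\footnote{See Lemmas 1 and 2 and Propositions A1 and A2 in CC. The same two decompositions are Propositions 2 and 3 in Caetano and Callaway (2023). Our references to CC follow the revision in which the two-period result is Theorem 1 and the staggered result is Theorem 3.}

Our proof rests on one moment condition. Let $\ell$ be the linear projection of the treatment on the change in the covariates. Let $u$ be the change in the outcome minus its prediction from a regression fitted to untreated units. The normal equations give
\[
\E[(D-\ell)(u-\alpha D)]=0.
\]
Among untreated units, the first factor is linear in the regressors and the second is a least squares residual, so these units contribute zero. What remains says that $\alpha$ is the mean of $u$ among treated units, with weights proportional to $1-\ell$. Conditioning $u$ on the covariates gives the theorem.

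The ingredients are familiar. Multiplying by the residualized treatment is the idea behind the theorem of Frisch and Waugh (1933) and Lovell (1963), and it is standard in work on regression weights (e.g., Angrist (1998), de Chaisemartin and D'Haultf{\oe}uille (2020), and Hazlett and Shinkre (2024)). Reading an estimator as a weighted average of observed minus imputed outcomes follows Borusyak, Jaravel, and Spiess (2024). All three theorems below are due to CC. Our contribution is the proof, in which imputing at the outset makes the intermediate decompositions unnecessary.

Section \ref{sec:setup} gives the notation and assumptions. Section \ref{sec:twfe} states the two-period results and compares the proof with earlier arguments. Section \ref{sec:mp} covers staggered adoption, and Section \ref{sec:conclusion} concludes. Complete proofs are in Appendices \ref{app:two} and \ref{app:mp}.

\section{Setup}\label{sec:setup}

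There are two periods, $t^*-1$ and $t^*$, and $D\in\{0,1\}$ indicates treatment in the second. Nobody is treated in the first. Observed outcomes are $Y_{t^*-1}=Y_{t^*-1}(0)$ and $Y_{t^*}=DY_{t^*}(1)+(1-D)Y_{t^*}(0)$. Collect the time-varying covariates and the time-invariant covariates $Z$ in $V:=(X_{t^*},X_{t^*-1},Z)$, and set $\pi:=\P(D=1)$. We write $\Delta Y:=Y_{t^*}-Y_{t^*-1}$, and likewise $\Delta Y(0)$. The vector $\Delta X$ consists of a constant and $X_{t^*}-X_{t^*-1}$.

We keep CC's conventions that all expectations exist (in particular, second moments), that the regressors in each linear projection are linearly independent, and that conditional statements hold almost surely. CC also assume random sampling, which plays no role in these population identities.

\subsection{Identification}

The causal parameter in the decomposition is the conditional average treatment effect on the treated,
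\[
\ATT(V):=\E[Y_{t^*}(1)-Y_{t^*}(0)\mid V,D=1].
\]
It is identified under the following standard conditions (see Abadie (2005)).

\begin{assumption}[Overlap]\label{ass:overlap}
There is an $\epsilon>0$ with $\pi>\epsilon$ and $\P(D=1\mid V)<1-\epsilon$.
\end{assumption}

\begin{assumption}[Conditional Parallel Trends]\label{ass:pt}
\[
\E[\Delta Y(0)\mid V,D=1]=\E[\Delta Y(0)\mid V,D=0].
\]
\end{assumption}

By Assumption \ref{ass:overlap}, a set of covariate values that is null for untreated units is also null for treated units. The untreated group's conditional means can therefore be evaluated at the treated group's covariates.

\section{Interpreting TWFE Regressions}\label{sec:twfe}

With two periods, $\alpha$ in Equation \eqref{eqn:twfe} is the coefficient on $D$ in the projection of $\Delta Y$ on $(D,\Delta X)$. The statement of the theorem involves two more projections. One is $\ell:=\L(D\mid\Delta X)=\Delta X'\gamma$, the projection of $D$ on $\Delta X$. The other is $\L_0(\Delta Y\mid\Delta X)=\Delta X'\beta_0$, the projection of $\Delta Y$ on $\Delta X$ among untreated units. By definition, the three projections satisfy
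\begin{align}
e&:=\Delta Y-\alpha D-\Delta X'\beta, & \E[De]=0,\quad \E[\Delta X\,e]&=0, \label{eqn:n1}\\
R&:=D-\ell, & \E[\Delta X\,R]&=0, \label{eqn:n2}\\
u&:=\Delta Y-\Delta X'\beta_0, & \E[(1-D)\Delta X\,u]&=0. \label{eqn:n3}
\end{align}
Note that $u$ is defined for treated units too. The main result is Theorem 1 of CC.

\begin{theorem}\label{thm:twfe}
Under Assumptions \ref{ass:overlap} and \ref{ass:pt},
\[
\alpha=\E\big[w(\Delta X)\ATT(V)\mid D=1\big]+\E\big[w(\Delta X)(A+B+C)\mid D=1\big],
\]
where
\begin{align*}
A&:=\E[\Delta Y\mid X_{t^*},X_{t^*-1},Z,D=0]-\E[\Delta Y\mid X_{t^*},X_{t^*-1},D=0],\\
B&:=\E[\Delta Y\mid X_{t^*},X_{t^*-1},D=0]-\E[\Delta Y\mid\Delta X,D=0],\\
C&:=\E[\Delta Y\mid\Delta X,D=0]-\L_0(\Delta Y\mid\Delta X),
\end{align*}
and the weights
\[
w(\Delta X):=\frac{1-\L(D\mid\Delta X)}{\E[1-\L(D\mid\Delta X)\mid D=1]}
\]
satisfy $\E[w(\Delta X)\mid D=1]=1$.
\end{theorem}

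Term $A$ comes from omitting $Z$, and Term $B$ from omitting the levels of the time-varying covariates. These two are the hidden linearity bias. Term $C$ comes from nonlinearity in $\Delta X$. The proof treats the three as one quantity, the conditional mean error made by imputing $\Delta Y(0)$ with $\Delta X'\beta_0$. This also explains why the bias terms and the treatment effects carry the same weights: they are the two parts of the conditional mean of a single variable, $u$.

Theorem 2 of CC is the case without imputation error.

\begin{assumption}[No Misspecification Bias]\label{ass:nobias}
$A=B=C=0$.
\end{assumption}

\begin{theorem}\label{thm:nobias}
Under Assumptions \ref{ass:overlap} to \ref{ass:nobias}, $\alpha=\E[w(\Delta X)\ATT(V)\mid D=1]$. If $\ATT(V)$ is also constant, then $\alpha=\E[Y_{t^*}(1)-Y_{t^*}(0)\mid D=1]$.
\end{theorem}

\begin{remark}[Comparison to the original proof]
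CC's Proposition A1 introduces the projection of $\Delta Y$ on $\Delta X$ among treated units, and their Proposition A2 eliminates it. We never form this projection, so both propositions drop out, along with the rank condition on $\E[\Delta X\Delta X'\mid D=1]$ used to define it. Two elementary facts are common to both proofs. The untreated case of their Lemma 1 is the normal equation \eqref{eqn:n3} multiplied by $\gamma'$. The identity in their Lemma 2 takes one line, and we use it only to check that the weights have a nonzero denominator.
\end{remark}

\begin{remark}[Comparison to other derivations of regression weights]
The usual calculation starts from $\alpha=\E[R\,\Delta Y]/\E[R^2]$ and conditions on the covariates immediately. See de Chaisemartin and D'Haultf{\oe}uille (2020) for untreated trends that are linear in $\Delta X$, and Hazlett and Shinkre (2024) for a cross section without linearity. In the present setting, this gives the weights in Theorem \ref{thm:twfe} but leaves the bias in the form
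\[
\E\Big[\big(\P(D=1\mid V)-\ell\big)\,\E[\Delta Y\mid V,D=0]\Big]\Big/\E[R^2],
\]
an average over both groups. To obtain Theorem \ref{thm:twfe}, one must still subtract $\Delta X'\beta_0$, split by treatment status, and undo the conditioning in the untreated group so that \eqref{eqn:n3} applies. Cancelling before conditioning avoids this detour. The propensity score never enters our calculation, and iterated expectations over $V$ are taken once, among treated units.
\end{remark}

\begin{remark}[Relation to imputation estimators]
The first half of the proof shows that $\alpha=\E[w(\Delta X)u\mid D=1]$. We do not claim this identity as new. It is implicit in CC's appendix. It is also closely related to the imputation representations of linear unbiased estimators in Borusyak, Jaravel, and Spiess (2024),\footnote{See Propositions 6 and A2 in the April 2023 version, arXiv:2108.12419. Those results are stated under a correctly specified linear model for untreated outcomes, which Theorem \ref{thm:twfe} does not assume.} and to the observation that pooling cohort-by-period imputation estimates reproduces TWFE (e.g., Arora and Wagle (2026)). The proof invokes none of these results.
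\end{remark}

\section{Multiple Periods and Variation in Treatment Timing}\label{sec:mp}

The argument carries over to periods $t=1,\ldots,T$. Let $G\in\mathcal G\subseteq\{2,\ldots,T+1\}$ be the first treated period, with $G=T+1$ for never-treated units. Put $D_t:=\indicator{t\ge G}$, $U:=\indicator{G=T+1}$, $\bar{\mathcal G}:=\mathcal G\setminus\{T+1\}$, and $\pi_g:=\P(G=g)>0$. Let $\mathbf X:=(X_1,\ldots,X_T)$. The potential outcome under adoption at $g$ is $Y_t(g)$, the never-treated potential outcome is $Y_t(0)$, and we observe $Y_t=Y_t(G)$.\footnote{The assumptions and definitions in this section follow the description in Section 5 of CC. Their proof of the staggered result is in a separate Supplementary Appendix, which we have not consulted, so our step-by-step comparison of proofs concerns the two-period theorem.}

\begin{assumption}[Multi-Period Identification]\label{ass:mp}
(i) No anticipation: $Y_t=Y_t(0)$ for $t<G$. (ii) Overlap: $\P(U=1\mid\mathbf X,Z)>0$. (iii) Parallel trends: for $t\ge2$ and $g\in\mathcal G$,
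\[
\E[Y_t(0)-Y_{t-1}(0)\mid\mathbf X,Z,G=g]=\E[Y_t(0)-Y_{t-1}(0)\mid\mathbf X,Z].
\]
\end{assumption}

The conditional effects are now $\ATT_{g,t}(\mathbf X,Z):=\E[Y_t(g)-Y_t(0)\mid\mathbf X,Z,G=g]$.

\subsubsection*{TWFE Decomposition}

For a process $F=(F_1,\ldots,F_T)$, let $\bar F:=T^{-1}\sum_tF_t$ and $\ddot F_t:=F_t-\bar F-\E[F_t]+\E[\bar F]$. The coefficients $(\alpha,\beta)$ in Equation \eqref{eqn:twfe} come from projecting $\ddot Y_t$ on $(\ddot D_t,\ddot X_t)$, pooling over periods. Let $\Gamma$ be the coefficient in the pooled projection of $\ddot D_t$ on $\ddot X_t$, and let $h(g,t)$ be the value of $\ddot D_t$ when $G=g$.

Let $\Lambda_0$ be the slope in the TWFE regression of $Y_t$ on $X_t$ in the never-treated population, and let $\lambda_t:=\E[Y_t-X_t'\Lambda_0\mid U=1]$. The counterpart of $A+B+C$ is
\[
\xi_{t,g-1}(\mathbf X,Z):=\E[Y_t-Y_{g-1}\mid\mathbf X,Z,U=1]-(\lambda_t-\lambda_{g-1})-(X_t-X_{g-1})'\Lambda_0.
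\]
The next result is Theorem 3 of CC.

\begin{theorem}\label{thm:mp}
Under Assumption \ref{ass:mp},
\begin{align*}
\alpha={}&\sum_{g\in\bar{\mathcal G}}\sum_{t=g}^{T}\E\Big[w_{g,t}(\ddot X_t)\big(\ATT_{g,t}(\mathbf X,Z)+\xi_{t,g-1}(\mathbf X,Z)\big)\,\Big|\,G=g\Big]\\
&+\sum_{g\in\bar{\mathcal G}}\sum_{t=1}^{g-1}\E\Big[w_{g,t}(\ddot X_t)\,\xi_{t,g-1}(\mathbf X,Z)\,\Big|\,G=g\Big],
\end{align*}
where
\[
w_{g,t}(\ddot X_t):=\frac{\pi_g\big(h(g,t)-\ddot X_t'\Gamma\big)}{\sum_{j\in\bar{\mathcal G}}\sum_{s=j}^{T}\pi_j\,\E[h(j,s)-\ddot X_s'\Gamma\mid G=j]}.
\]
The weights satisfy
\[
\sum_{g\in\bar{\mathcal G}}\sum_{t=g}^{T}\E[w_{g,t}(\ddot X_t)\mid G=g]=1,
\qquad
\sum_{g\in\mathcal G}\sum_{t=1}^{g-1}\E[w_{g,t}(\ddot X_t)\mid G=g]=-1.
\]
\end{theorem}

Here the never-treated group is the one that cancels. The only new feature is the base period $g-1$. Subtracting a unit's base-period value is a shift absorbed by its fixed effect, so it can be built into the definition of $u$.

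\section{Conclusion}\label{sec:conclusion}

We have derived both of CC's decompositions from the same orthogonality condition. Once outcomes are measured relative to the regression fitted on the comparison group, that group drops out of the equation for $\alpha$. The weights then come from least squares alone. Parallel trends enters only at the end, to separate treatment effects from imputation error.

\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\hspace*{-1.5em}Abadie, Alberto (2005). ``Semiparametric difference-in-differences estimators.'' \emph{Review of Economic Studies} 72(1), 1--19.

Angrist, Joshua D. (1998). ``Estimating the labor market impact of voluntary military service using Social Security data on military applicants.'' \emph{Econometrica} 66(2), 249--288.

Arora, Parush and Rohan Wagle (2026). ``Partial homogeneity in staggered difference-in-differences.'' arXiv:2608.08047.

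Borusyak, Kirill, Xavier Jaravel, and Jann Spiess (2024). ``Revisiting event-study designs: Robust and efficient estimation.'' \emph{Review of Economic Studies} 91(6), 3253--3285.

Caetano, Carolina and Brantly Callaway (2023). ``Difference-in-differences with time-varying covariates in the parallel trends assumption.'' arXiv:2202.02903, version of May 2023.

Caetano, Carolina and Brantly Callaway (2024). ``Difference-in-differences when parallel trends holds conditional on covariates.'' arXiv:2406.15288, first posted June 2024 and since revised.

de Chaisemartin, Cl\'ement and Xavier D'Haultf{\oe}uille (2020). ``Two-way fixed effects estimators with heterogeneous treatment effects.'' \emph{American Economic Review} 110(9), 2964--2996.

Frisch, Ragnar and Frederick V. Waugh (1933). ``Partial time regressions as compared with individual trends.'' \emph{Econometrica} 1(4), 387--401.

Hazlett, Chad and Tanvi Shinkre (2024). ``Demystifying and avoiding the OLS `weighting problem': Unmodeled heterogeneity and straightforward solutions.'' arXiv:2403.03299.

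Lovell, Michael C. (1963). ``Seasonal adjustment of economic time series and multiple regression analysis.'' \emph{Journal of the American Statistical Association} 58(304), 993--1010.

\endgroup

\appendix

\section{Proofs of Results with Two Periods}\label{app:two}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:twfe}}]
We have $u-\alpha D=e+\Delta X'(\beta-\beta_0)$, and $R=D-\Delta X'\gamma$ is orthogonal to both terms on the right by \eqref{eqn:n1} and \eqref{eqn:n2}. Hence
\begin{equation}\label{eqn:key}
0=\E[R(u-\alpha D)]=\E[D(1-\ell)(u-\alpha)]-\gamma'\underbrace{\E[(1-D)\Delta X\,u]}_{=0\text{ by \eqref{eqn:n3}}},
\end{equation}
where the second equality separates $D=1$ from $D=0$. Also $\E[D(1-\ell)]=\E[DR]=\E[R^2]>0$, by \eqref{eqn:n2} and because $D$ is not a linear function of $\Delta X$. So $w(\Delta X)$ is well defined and has mean one given $D=1$, and dividing \eqref{eqn:key} by $\E[D(1-\ell)]$ gives
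\[
\alpha=\E[w(\Delta X)\,u\mid D=1].
\]
Since $w(\Delta X)$ is a function of $V$, we may replace $u$ in this expression by
\begin{align*}
\E[u\mid V,D=1]&=\ATT(V)+\E[\Delta Y(0)\mid V,D=1]-\Delta X'\beta_0\\
&=\ATT(V)+\E[\Delta Y\mid V,D=0]-\Delta X'\beta_0\\
&=\ATT(V)+A+B+C,
\end{align*}
where the first equality uses $\Delta Y=Y_{t^*}(1)-Y_{t^*}(0)+\Delta Y(0)$ for treated units, the second uses Assumption \ref{ass:pt} and $\Delta Y=\Delta Y(0)$ for untreated units, and the third holds because $A+B+C$ telescopes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:nobias}}]
Set $A=B=C=0$ in Theorem \ref{thm:twfe}. The second claim follows because the weights have mean one.
\end{proof}

\section{Proofs of Results with Multiple Periods}\label{app:mp}

We first write out the normal equations. For processes $F$ and $H$, let $\langle F,H\rangle:=\sum_t\E[F_tH_t]$. Let $\mathcal S$ be the linear space of processes $a+b_t+X_t'c$, where $a$ is a square-integrable random variable that does not vary with $t$, and $b_t$ and $c$ are nonrandom. This space plays the role of the span of $\Delta X$.

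Double demeaning changes a process by a term of the form $a+b_t$. The result is orthogonal to all such terms, since it sums to zero over $t$ and has mean zero at each $t$. It follows that the residuals $e_t:=\ddot Y_t-\alpha\ddot D_t-\ddot X_t'\beta$ and $R_t:=\ddot D_t-\ddot X_t'\Gamma$ satisfy
\begin{equation}\label{eqn:mp-n1}
Y-\alpha D-e\in\mathcal S,\qquad \langle R,e\rangle=0,\qquad \ell:=D-R\in\mathcal S,\qquad R\perp\mathcal S,
\end{equation}
where $Y$ and $D$ now denote the processes $(Y_t)$ and $(D_t)$.

Next, let $v_t:=Y_t-\lambda_t-X_t'\Lambda_0$ and
\[
u_t:=\begin{cases}v_t-\bar v&\text{if }U=1,\\ v_t-v_{G-1}&\text{if }U=0.\end{cases}
\]
Because $\E[v_t\mid U=1]=0$, the process $v_t-\bar v$ is the residual of the never-treated TWFE regression, and so it is orthogonal to $\mathcal S$ in that population. Therefore
\begin{equation}\label{eqn:mp-n2}
Y-u\in\mathcal S,\qquad Uu\perp\mathcal S.
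\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:mp}}]
By \eqref{eqn:mp-n1} and \eqref{eqn:mp-n2}, $u-\alpha D$ is the sum of $e$ and an element of $\mathcal S$, and $R$ is orthogonal to both. Hence
\[
0=\langle R,u-\alpha D\rangle=\langle(1-U)R,u\rangle-\alpha\langle R,D\rangle-\underbrace{\langle\ell,Uu\rangle}_{=0\text{ by \eqref{eqn:mp-n2}}},
\]
where the second equality uses $R=-\ell$ when $U=1$. When $G=g$, we have $R_t=h(g,t)-\ddot X_t'\Gamma$. The denominator of $w_{g,t}$ is thus $\langle R,D\rangle=\langle R,R\rangle$, which is positive because $(\ddot D,\ddot X)$ are linearly independent. Dividing by it gives
\[
\alpha=\sum_{g\in\bar{\mathcal G}}\sum_{t=1}^{T}\E[w_{g,t}(\ddot X_t)\,u_t\mid G=g].
\]

For units in group $g\in\bar{\mathcal G}$, no anticipation implies
\[
Y_t-Y_{g-1}=\indicator{t\ge g}\big(Y_t(g)-Y_t(0)\big)+\big(Y_t(0)-Y_{g-1}(0)\big).
\]
Up to sign, the last term is a sum of one-period untreated changes. By Assumption \ref{ass:mp}, its mean given $(\mathbf X,Z)$ and $G=g$ is therefore $\E[Y_t-Y_{g-1}\mid\mathbf X,Z,U=1]$. Consequently,
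\[
\E[u_t\mid\mathbf X,Z,G=g]=\indicator{t\ge g}\ATT_{g,t}(\mathbf X,Z)+\xi_{t,g-1}(\mathbf X,Z).
\]
The weights are functions of $\mathbf X$, so iterated expectations yields the decomposition.

Finally, the expected weights over cells with $t\ge g$ sum to one by definition. Since $\sum_tR_t=0$, the expected weights over all $g\in\mathcal G$ and all $t$ sum to zero. Those with $t<g$ therefore sum to $-1$.
\end{proof}

\end{document}
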